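\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Fam}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\RRB}{\textsf{RR-on-Bins}}

\title{Randomized Response on Bins for General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider randomizing a label with the least expected loss that $\eps$-differential privacy allows. Ghazi et al.\ (2023) proved that ``randomized response on bins'' achieves this for finitely supported priors on the line and continuous unimodal losses. We determine how many bins this takes and how far it extends. For every convex regression loss and every prior, $\lceil \pi/\arccos(1-e^{-\eps})\rceil+1$ bins suffice for exact optimality, and this is tight to within one bin for every $\eps$. On finite output sets, the mechanism is optimal for all losses with sublevel sets in a given family if and only if the family is balanced. For arbitrary losses we find its exact worst-case approximation ratio, which is $(1+o(1))\eps$ for large $\eps$.
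\end{abstract}

\section{Introduction}

Differential privacy \citep[DP,][]{DMNS} limits what a computation reveals about any one person. In some learning problems, such as conversion prediction in advertising, the learner already has the features and only the labels are sensitive. The appropriate guarantee is then \emph{label DP} \citep{CH}. A simple way to obtain it is to pass each label through a private randomizer before training.

For regression, \citet{GKK} identified the best such randomizer. Their main theorem concerns a finitely supported prior on $\R$ and a loss that is continuous in the output and unimodal in each argument. It says that some optimal mechanism groups the labels into intervals, called bins, and applies randomized response to the bin. They also extend this to bounded priors when the loss is Lipschitz.

The theorem leaves two questions. The first is how many bins are needed, since it gives no bound other than the size of the support. The second is what happens for other losses, for instance when the labels are vectors or nodes of a hierarchy.

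\paragraph{Our Contributions.}
We answer both questions for every $\eps>0$.

On the line, we prove optimality for every prior, with no Lipschitz condition and no unimodality in the label (Theorem~\ref{thm:main}). If the loss is convex, then $N_\eps+1$ bins suffice, where
\[
N_\eps:=\left\lceil \frac{\pi}{\arccos(1-e^{-\eps})}\right\rceil<\frac{\pi}{\sqrt2}\,e^{\eps/2}+1 .
\]
Some convex instance requires $N_\eps$ outputs, so the bound is off by at most one. At $\eps=1$, for example, the worst case over all priors and convex losses is exactly four bins. The closest earlier bound that we know is about $e^{2\eps}/2$, for squared loss and bounded labels \citep{KK}.

Beyond the line, we characterize the families of sublevel sets that guarantee optimality (Theorem~\ref{thm:balanced}). They are the balanced families of \citet{Berge}, which include intervals, hierarchies and balls in trees.

Finally, we drop all assumptions on the loss and give a formula for the worst-case ratio between the best randomized response on bins and the best mechanism (Theorem~\ref{thm:ratio}). The ratio never exceeds $\eps+3$, whatever the dimension or the number of labels.

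\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:results} states the results with proof sketches. Sections~\ref{sec:related} and~\ref{sec:conc} discuss earlier work and open questions. The Appendix contains the full proofs.

\section{Preliminaries}\label{sec:prelim}

Labels lie in a measurable space $\Y$ and follow a prior $P$. Outputs lie in a measurable space $\Out$. A \emph{loss} is a jointly measurable function $\ell:\Out\times\Y\to[0,\infty]$. Its \emph{sublevel sets} are the sets $\{o:\ell(o,y)\le s\}$ for $y\in\Y$ and $s\ge0$. Throughout, $\eps>0$ and
\[
t:=e^\eps-1 .
\]

\begin{definition}[DP; \citet{DMNS}]
A \emph{mechanism} $\M$ is a Markov kernel from $\Y$ to $\Out$, with output law $\M_y$ on input $y$. It is \emph{$\eps$-DP} if $\M_y(A)\le e^\eps\M_{y'}(A)$ for all $y,y'\in\Y$ and all measurable $A$.
\end{definition}

Applying such a mechanism independently to each label makes any subsequent training $\eps$-label DP. As in \citet{GKK}, we evaluate a mechanism by
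\[
\Loss(\M;P):=\E_{y\sim P,\ o\sim\M_y}\,\ell(o,y).
\]
We write $\OPT$ for the infimum of $\Loss(\M;P)$ over $\eps$-DP mechanisms. We assume $\OPT<\infty$, since otherwise every mechanism is optimal.

\begin{definition}[\RRB; \citet{GKK}]
Let $\hat\Y\subseteq\Out$ have $k$ elements and let $\Phi:\Y\to\hat\Y$ be measurable. On input $y$, the mechanism $\RRB^\Phi_\eps$ returns $\Phi(y)$ with probability $e^\eps/(k+t)$, and each other element of $\hat\Y$ with probability $1/(k+t)$. We call $k$ its \emph{number of bins}.
\end{definition}

\section{Optimality of Randomized Response on Bins}\label{sec:results}

All our results use one reformulation. Charge a price $f(o):=\E_y\ell(o,y)-\OPT$ for making the output $o$ available. Then a set $T$ of outputs gives an optimal \RRB{} mechanism exactly when
\[
\sum_{o\in T}f(o)+t\,\E_y\min_{o\in T}\ell(o,y)=t\cdot\OPT .
\]
The left side is the objective of the uncapacitated facility location problem. General $\eps$-DP mechanisms correspond to its fractional solutions (Appendix~\ref{app:reduction}).

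\subsection{Real Labels: Few Bins Suffice}

\begin{assumption}\label{ass}
$\Out\subseteq\R$ is a closed interval containing $\Y$, and for every $y\in\Y$:
\begin{enumerate}
\item[(i)] $\ell(\cdot,y)$ is lower semicontinuous;
\item[(ii)] $\ell(o,y)$ is non-increasing in $o$ for $o\le y$ and non-decreasing for $o\ge y$;
\item[(iii)] at each infinite end of $\Out$, $\ell(o,y)$ tends to $\sup_{o'}\ell(o',y)$.
\end{enumerate}
\end{assumption}

For bounded labels we may take $\Out=[\inf\Y,\sup\Y]$, because by (ii) clipping an output never increases the loss. Condition (iii) is then void, so both settings of \citet[Theorems 5 and 15]{GKK} are covered. So are the squared, absolute, Huber and quantile losses with unbounded labels, and the Poisson log loss after subtracting its minimum over $o$. Ghazi et al.\ further assume:
\begin{enumerate}
\item[(iv)] $\ell(o,y)$ is non-increasing in $y$ for $y\le o$ and non-decreasing for $y\ge o$.
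\end{enumerate}
We need this only to make the bins intervals. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] For every loss satisfying Assumption~\ref{ass} and every prior $P$, there are a finite set $\hat\Y$ and a map $\Phi:\Y\to\hat\Y$ with
\[
\Loss(\RRB^\Phi_\eps;P)=\OPT .
\]
Under (iv), $\Phi$ can be taken non-decreasing.
\item[(b)] If in addition every $\ell(\cdot,y)$ is convex, then (a) holds with $k\le N_\eps+1$ bins. Moreover, either $k\le2$ or
\begin{equation}\label{eq:fine}
e^\eps\ \ge\ \frac{k-1}{k}\cdot\frac1{1-\cos\frac{\pi}{k-1}} .
\end{equation}
\item[(c)] There are a finitely supported prior and a continuous loss on $\R\times\R$, convex in $o$ and satisfying (ii) and (iv), for which no $\eps$-DP mechanism with fewer than $N_\eps$ possible outputs is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
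For (a), we round a fractional solution by taking evenly spaced quantiles with a random offset. This hits every interval as often as possible, so nothing is lost. For (b), take an optimal solution with the fewest bins. Deleting a bin cannot help, so the loss on each bin must rise by a certain amount at the neighboring outputs. Convexity extends this rise to all other outputs. Summing gives a lower bound on $ke^\eps$ in terms of cross-ratios of the outputs, and we show that this bound is smallest for a regular polygon in the projective line. For (c), we reverse the argument on such a polygon. See Appendix~\ref{app:line}.
\end{proof}

Table~\ref{tab} evaluates the bounds. Convexity cannot be omitted from (b): under the zero-one loss and a uniform prior, every label needs its own bin.

Part (c) concerns the class of all convex losses, and a particular loss may need fewer bins. The order $e^{\eps/2}$, however, is already necessary for absolute loss with the uniform prior on $[0,1]$. There any $k$ outputs incur loss at least $1/(4k)$, while $\lceil e^{\eps/2}\rceil$ equal bins achieve $O(e^{-\eps/2})$.

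\begin{table}[h]
\centering
\begin{tabular}{lrrrrrr}
\toprule
Privacy budget $\eps$ & 0.5 & 1 & 2 & 3 & 4 & 8\\
\midrule
Sufficient for squared loss \citep{KK} & 2 & 5 & 28 & 203 & 1491 & 4443056\\
Sufficient for every convex loss, by (b) & 4 & 4 & 7 & 11 & 17 & 122\\
Necessary for some convex loss, by (c) & 3 & 4 & 6 & 10 & 17 & 122\\
\bottomrule
\end{tabular}
\caption{Number of bins for exact optimality, in the worst case over priors.}\label{tab}
\end{table}

\subsection{Characterizing Exact Optimality}

The rounding behind Theorem~\ref{thm:main}(a) uses only that sublevel sets are intervals. We now determine which other families can take their place.

Let $\Fam$ be a family of subsets of a finite set $\Omega$. It is \emph{balanced} if, for every odd $n\ge3$, there are no distinct $o_1,\dots,o_n\in\Omega$ and sets $A_1,\dots,A_n\in\Fam$ with
\begin{equation}\label{eq:cycle}
A_i\cap\{o_1,\dots,o_n\}=\{o_i,o_{i+1}\}\quad\text{for all $i$, where $o_{n+1}=o_1$}.
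\end{equation}
An \emph{$\Fam$-instance} consists of a nonempty output set $\Out\subseteq\Omega$, a prior on a finite set $\Y$, and a finite-valued loss each of whose sublevel sets is $\emptyset$, $\Out$, or $A\cap\Out$ for some $A\in\Fam$.

\begin{theorem}\label{thm:balanced}
Fix any $\eps>0$. Every $\Fam$-instance has an optimal \RRB{} mechanism if and only if $\Fam$ is balanced.
\end{theorem}

\begin{proof}[Proof Sketch]
Covering polyhedra of balanced families are integral, which again gives a lossless rounding. On an odd cycle of length $n$, the ideal number of bins is $n/2$, which only a fractional solution achieves. See Appendix~\ref{app:balanced}.
\end{proof}

A family whose sets are pairwise nested or disjoint is balanced, which covers flat and hierarchical classification. Balls in a weighted tree are also balanced \citep{Tamir}. Hence \RRB{} is optimal whenever the loss is a non-decreasing function of distance in a finite tree.

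\subsection{Arbitrary Losses}

For integers $k\ge1$ and $u\in[0,1]$, with $0^0=1$, define
\[
r_k(u):=(1+tu)\,\frac{k+t(1-u)^{k-1}}{k+t},
\qquad
\rho(\eps):=\sup_{u\in[0,1]}\ \inf_{k\ge1}\ r_k(u).
\]

\begin{theorem}\label{thm:ratio}
For all label and output spaces, all losses and all priors,
\[
\inf_{\hat\Y,\Phi}\Loss(\RRB^\Phi_\eps;P)\ \le\ \rho(\eps)\cdot\OPT .
\]
For every $\eps>0$, no smaller factor is valid, even for finite spaces and $\{0,1\}$-valued losses. The factor is at most $\eps+3$. It equals $2e^\eps/(e^\eps+1)$ for $\eps\le\ln2$, and $\rho(\eps)/\eps\to1$ as $\eps\to\infty$.
\end{theorem}

\begin{proof}[Proof Sketch]
We draw $k$ outputs independently from a fractional solution of mass $1/u$. This raises the probability of missing any set by a factor of at most $r_k(u)$. When each label accepts a random $u$-fraction of a large output set, no choice of outputs does better. See Appendix~\ref{app:ratio}.
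\end{proof}

For the usual losses on vector labels, known rounding theorems give a factor that does not grow with $\eps$ either.

\begin{corollary}\label{cor:metric}
Let $\Y$ and $\Out$ be finite subsets of a metric space. Some \RRB{} mechanism has loss at most $(1+2/e)\,\OPT$ if $\ell$ is the distance, and at most $2.05\,\OPT$ if $\ell$ is the squared distance.
\end{corollary}

\section{Related Work}\label{sec:related}

\citet{GGK} found the optimal randomizer for the zero-one loss, and \citet{GKK} proved the regression theorem that we strengthen. \citet{BGK} optimize over unbiased randomizers, and \citet{LH} design randomizers with continuous outputs.

\citet{KOV} showed that staircase mechanisms with at most $|\Y|$ outputs are optimal for a broad class of utilities. For binary hypothesis testing on a finite alphabet, E.~\citet{SPR} showed that randomized response on likelihood-ratio intervals is optimal. Their proof decomposes a weighted family of intervals into partitions, which is close to the rounding in our part (a). Their bound on the number of outputs is the alphabet size. The nearest result to part (b) is Lemma~1 of \citet{KK}: for squared loss on $[0,1]$, at most $\max\{2,\lceil(e^{2\eps}+3)/2\rceil-1\}$ outputs suffice.

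Several of our tools are classical or borrowed. The common lower envelope of the output laws is the privacy blanket of \citet{BBGN}. Subtracting $\OPT$ to linearize a ratio follows \citet{Dink}. Our rounding on the line is systematic sampling \citep{Madow}, and \citet{Kolen} solved facility location on trees through covering problems. Sampling independent candidate outputs also appears in the compression of private mechanisms \citep{Shah}. Lemma~\ref{lem:cross} is related to Theorem~1 of \citet{Tab}, which is the arithmetic-mean form of our bound on $\gamma_2$, for polygons whose consecutive determinants equal one.

\section{Conclusions and Future Directions}\label{sec:conc}

We have determined when randomized response on bins is optimal, how much it can lose otherwise, and, to within one, how many bins convex losses require. It remains to find the exact values of $\eps$ at which the worst-case number of bins increases. The best factor for squared Euclidean loss in Corollary~\ref{cor:metric} is also open. Finally, our results concern the loss between the true and the randomized label, and their consequences for the test error of trained models deserve study.

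\begin{thebibliography}{99}
\bibitem[Badanidiyuru et al.(2023)]{BGK} A. Badanidiyuru, B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. V. Varadarajan, C. Zhang. Optimal unbiased randomizers for regression with label differential privacy. \emph{NeurIPS}, 2023.
\bibitem[Balle et al.(2019)]{BBGN} B. Balle, J. Bell, A. Gasc\'on, K. Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem[Berge(1972)]{Berge} C. Berge. Balanced matrices. \emph{Math. Programming} 2, 1972.
\bibitem[Chaudhuri and Hsu(2011)]{CH} K. Chaudhuri, D. Hsu. Sample complexity bounds for differentially private learning. \emph{COLT}, 2011.
\bibitem[Chudak and Shmoys(2003)]{CS} F. Chudak, D. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. \emph{SIAM J. Comput.} 33, 2003.
\bibitem[Dinkelbach(1967)]{Dink} W. Dinkelbach. On nonlinear fractional programming. \emph{Management Science} 13, 1967.
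\bibitem[Dwork et al.(2006)]{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Fernandes et al.(2015)]{FMMP} C. Fernandes, L. Meira, F. Miyazawa, L. Pedrosa. A systematic approach to bound factor-revealing LPs and its application to the metric and squared metric facility location problems. \emph{Math. Programming} 153, 2015.
\bibitem[Fulkerson et al.(1974)]{FHO} D. R. Fulkerson, A. J. Hoffman, R. Oppenheim. On balanced matrices. \emph{Math. Programming Study} 1, 1974.
\bibitem[Ghazi et al.(2021)]{GGK} B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, C. Zhang. Deep learning with label differential privacy. \emph{NeurIPS}, 2021.
\bibitem[Ghazi et al.(2023)]{GKK} B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. V. Varadarajan, C. Zhang. Regression with label differential privacy. \emph{ICLR}, 2023. arXiv:2212.06074.
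\bibitem[Ghazi et al.(2026)]{SPR} E. Ghazi, J. Nasser, F. Calmon, I. Issa. Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443, 2026.
\bibitem[Kairouz et al.(2016)]{KOV} P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. \emph{JMLR} 17, 2016.
\bibitem[Kolen(1983)]{Kolen} A. Kolen. Solving covering problems and the uncapacitated plant location problem on trees. \emph{European J. Oper. Res.} 12, 1983.
\bibitem[Kumar and Kargaran(2026)]{KK} M. Kumar, S. Kargaran. Optimal private learning and prediction from representations. arXiv:2612.17990, 2026.
\bibitem[Liu and Huang(2026)]{LH} H. Liu, R. Huang. RPWithPrior: Label differential privacy in regression. arXiv:2601.22625, 2026.
\bibitem[Madow(1949)]{Madow} W. G. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.} 20, 1949.
\bibitem[Shah et al.(2022)]{Shah} A. Shah, W.-N. Chen, J. Ball\'e, P. Kairouz, L. Theis. Optimal compression of locally differentially private mechanisms. \emph{AISTATS}, 2022.
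\bibitem[Tabachnikov(2010)]{Tab} S. Tabachnikov. Variations on R. Schwartz's inequality for the Schwarzian derivative. arXiv:1006.1339, 2010.
\bibitem[Tamir(1983)]{Tamir} A. Tamir. A class of balanced matrices arising from location problems. \emph{SIAM J. Algebraic Discrete Methods} 4, 1983.
\end{thebibliography}

\appendix

\section{Reduction to Facility Location}\label{app:reduction}

Write $\lambda=\OPT$, $c(o)=\E_y\ell(o,y)$ and $f(o)=c(o)-\lambda$. Constant mechanisms are $\eps$-DP, so $f\ge0$.

A \emph{list} $T$ is a nonempty finite sequence of outputs, possibly with repetitions. Define
\[
C(T)=\E_y\min_{o\in T}\ell(o,y),\qquad
R(T)=\frac{\sum_{o\in T}c(o)+tC(T)}{|T|+t},\qquad
\cost(T)=\sum_{o\in T}f(o)+tC(T).
\]
If $T$ has no repetitions, $R(T)$ is the least loss of an \RRB{} mechanism with $\hat\Y=T$. It is attained by letting $\Phi(y)$ minimize $\ell(\cdot,y)$ over $T$.

\begin{lemma}\label{lem:prune}
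Every list $T$ has a sublist $T'$ without repetitions such that $R(T')\le R(T)$. Consequently,
\begin{equation}\label{eq:cost}
\cost(T)-t\lambda=(|T|+t)(R(T)-\lambda)\ \ge\ 0 .
\end{equation}
\end{lemma}

\begin{proof}
Deleting one copy of a repeated entry $o$ leaves $C$ unchanged. So $R(T)$ is a weighted average of $R(T-o)$ and $R((o))=c(o)$, and one of these two shorter lists is at least as good as $T$. Repeating this gives $T'$. The equality in \eqref{eq:cost} follows from the definitions, and $R(T)\ge R(T')\ge\lambda$.
\end{proof}

\begin{lemma}\label{lem:decomp}
For every $\eps$-DP mechanism $\M$ there are a measure $x$ on $\Out$ of total mass $m\in[1,\infty)$ and probability measures $z_y\le x$ such that $\M_y=(x+tz_y)/(m+t)$. Consequently,
\begin{equation}\label{eq:frac}
\int f\,dx+t\,\E_y\!\int\ell(o,y)\,z_y(do)-t\lambda=(m+t)\big(\Loss(\M;P)-\lambda\big).
\end{equation}
\end{lemma}

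\begin{proof}
Let $\mu(A)=\inf\sum_j\M_{y_j}(A_j)$, where the infimum is over finite measurable partitions $(A_j)$ of $A$ and labels $y_j$. Then $\mu$ is finitely additive and $\mu\le\M_y$, so $\mu$ is a measure. Privacy gives $\M_y\le e^\eps\mu$, hence $a:=\mu(\Out)\in[e^{-\eps},1]$.

If $a=1$, take $x=z_y=\mu$. Otherwise take $x=t\mu/(1-a)$ and $z_y=(\M_y-\mu)/(1-a)$. Then $z_y\le x$, $m=ta/(1-a)\ge1$ and $m+t=t/(1-a)$, which gives the formula for $\M_y$. Integrating $\ell$ gives \eqref{eq:frac}.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $x$ and $z_y$ be as above. Suppose a random list $T$ satisfies $\Pr[T\cap A=\emptyset]\le(1-x(A))_+$ for every sublevel set $A$. Then $\E\,C(T)\le\E_y\int\ell(o,y)\,z_y(do)$.
\end{lemma}

\begin{proof}
Since $(1-x(A))_+\le1-z_y(A)$, we have $\Pr[\min_{o\in T}\ell(o,y)>s]\le z_y\{o:\ell(o,y)>s\}$. Integrate over $s\ge0$ and $y\sim P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:line}

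\subsection{Optimality for Every Prior}

\paragraph{Stage I: Rounding.}
Let $\M$ be $\eps$-DP with finite loss, and take $x,m,z_y$ from Lemma~\ref{lem:decomp}. For $s\in(0,m)$, let $Q(s)=\inf\{o:x((-\infty,o])\ge s\}$. The map $Q$ is non-decreasing and carries Lebesgue measure to $x$. Draw $U$ uniformly from $(0,1)$, and let $T$ list the points $Q(U+j)$ for the integers $j\ge0$ with $U+j<m$. The list is nonempty because $m\ge1$, and
\[
\E|T|=m,\qquad \E\sum_{o\in T}f(o)=\int f\,dx .
\]

By (ii), every sublevel set $A$ is an interval. Hence $Q^{-1}(A)$ is an interval of length $x(A)$, and it misses $U+\mathbb Z$ with probability $(1-x(A))_+$. Lemma~\ref{lem:hit}, \eqref{eq:cost} and \eqref{eq:frac} now give
\[
\E\big[(|T|+t)(R(T)-\lambda)\big]\le\E\big[|T|+t\big]\cdot\big(\Loss(\M;P)-\lambda\big).
\]
So some $T$ has $R(T)\le\Loss(\M;P)$, and therefore $\inf_TR(T)=\lambda$. If $\M$ has finitely many possible outputs, the entries of $T$ are among them.

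\paragraph{Stage II: The infimum is attained.}
Let $c^*=\inf_oc(o)$. If $c^*=\lambda$, there is a minimizing sequence of one-element lists. If $c^*>\lambda$, every minimizing sequence has bounded length, because $R(T)\ge|T|c^*/(|T|+t)$. This estimate is from \citet[Appendix A.1]{GKK}.

In either case, pass to a subsequence $T^n=(o^n_1,\dots,o^n_k)$ of constant length whose entries converge in $[-\infty,\infty]$. Let $o_i$ be the limit of $o_i^n$ if it is finite, and any point of $\Out$ otherwise. By (i) or (iii) respectively, $\ell(o_i,y)\le\liminf_n\ell(o_i^n,y)$ for all $y$. Fatou's lemma gives $R((o_1,\dots,o_k))\le\lambda$.

Now fix a \emph{shortest} list $T$ with $R(T)=\lambda$. By Lemma~\ref{lem:prune} its entries are distinct, say $o_1<\dots<o_k$. Letting $\Phi(y)$ minimize $\ell(\cdot,y)$ over $T$ gives an optimal \RRB{} mechanism.

It remains to make $\Phi$ monotone under (iv). By (ii), we may send $y<o_1$ to $o_1$ and $y\ge o_k$ to $o_k$. We may send $y\in[o_i,o_{i+1})$ to $o_i$ if $\ell(o_i,y)\le\ell(o_{i+1},y)$, and to $o_{i+1}$ otherwise. By (iv), on this interval the left side is non-decreasing in $y$ and the right side is non-increasing. So $\Phi$ is non-decreasing, which proves (a). \qed

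\subsection{Upper Bound on the Number of Bins}

We first prove the geometric inequality that the bound rests on.

\begin{lemma}\label{lem:cross}
Let $n\ge2$ and $o_1<\dots<o_{n+1}$. For $1\le a<b\le n$, put
\[
X_{ab}=\frac{o_b-o_a}{o_{a+1}-o_a}\cdot\frac{o_{b+1}-o_{a+1}}{o_{b+1}-o_b}.
\]
Then $2\sum_{a<b}\sqrt{X_{ab}}\ge n/(1-\cos\frac\pi n)$.
\end{lemma}

\begin{proof}
We send $o_1$ and $o_{n+1}$ to infinity, which closes the points into a polygon. Define vectors $v_1=(0,-1)$ and $v_a=(1,o_a)$ for $2\le a\le n$, and extend to all integers by $v_{a+n}=-v_a$. Write $[a,b]=\det(v_a,v_b)$. For $2\le a,b\le n$ we have $[a,b]=o_b-o_a$ and $[1,b]=[a,n+1]=1$. Since $[b,a+n]=[a,b]$, it follows that $[a,b]>0$ whenever $a<b<a+n$. Set
\[
Y_{ab}=\frac{[a,b]}{[a,a+1]}\cdot\frac{[a+1,b+1]}{[b,b+1]} .
\]
Both factors of $X_{ab}$ are at least $1$. The factors of $Y_{ab}$ are the same, except that the first is $1$ when $a=1$ and the second is $1$ when $b=n$. Thus $X_{ab}\ge Y_{ab}$.

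For $0\le d\le n$, let $G_d=(\prod_{a=1}^n[a,a+d])^{1/n}$ and $\gamma_d=G_d/G_1$. The array $Y$ is symmetric and $n$-periodic in each index. By the AM--GM inequality,
\begin{equation}\label{eq:amgm}
2\sum_{a<b}\sqrt{X_{ab}}\ \ge\ \sum_{d=1}^{n-1}\sum_{a=1}^n\sqrt{Y_{a,a+d}}\ \ge\ n\sum_{d=1}^{n-1}\gamma_d .
\end{equation}

For $1\le d\le n-1$, all terms in the Pl\"ucker identity
\[
[a,a+d]\,[a+1,a+d+1]=[a,a+1]\,[a+d,a+d+1]+[a,a+d+1]\,[a+1,a+d]
\]
are nonnegative. Take geometric means over $a$. The geometric mean is superadditive, so
\[
\gamma_d^2\ge1+\gamma_{d-1}\gamma_{d+1},\qquad \gamma_0=\gamma_n=0 .
\]
The numbers $\sigma_d=\sin(d\pi/n)/\sin(\pi/n)$ satisfy the same relations with equality. Let $\eta>0$ be the minimum of $\gamma_d/\sigma_d$ over $1\le d\le n-1$. At a minimizing $d$,
\[
\eta^2\sigma_d^2=\gamma_d^2\ge1+\eta^2\sigma_{d-1}\sigma_{d+1}=1+\eta^2(\sigma_d^2-1).
\]
Hence $\eta\ge1$. Finally, $\sum_{d=1}^{n-1}\sigma_d=\cot(\frac\pi{2n})/\sin(\frac\pi n)=1/(1-\cos\frac\pi n)$, and \eqref{eq:amgm} gives the claim.
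\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $T$ and $\Phi$ from Stage~II. Since $N_\eps\ge3$, we may assume $k\ge3$. Write $f_i=f(o_i)$. These numbers are finite. They are positive, since $f_i=0$ would make the one-element list $(o_i)$ optimal. For $o\in[o_1,o_k]$, let
\[
h_i(o)=\E_y\big[(\ell(o,y)-\ell(o_i,y))\,\ind[\Phi(y)=o_i]\big].
\]
This is a finite convex function with $h_i(o_i)=0$.

Delete $o_i$ and send its bin to some $o_j\ne o_i$. Using \eqref{eq:cost} and $\cost(T)=t\lambda$,
\[
t\lambda\le\cost(T-o_i)\le t\lambda-f_i+t\,h_i(o_j).
\]
In particular, $t\,h_i\ge f_i$ at the neighbors of $o_i$. By convexity, for all $j\neq i$,
\begin{equation}\label{eq:D}
t\,h_i(o_j)\ge D_{ji}f_i,\qquad\text{where }
D_{ji}=\begin{cases}(o_j-o_i)/(o_{i+1}-o_i)&\text{if }i<j,\\ (o_i-o_j)/(o_i-o_{i-1})&\text{if }i>j.\end{cases}
\end{equation}

Next, $\sum_ih_i(o_j)=c(o_j)-C(T)$, and $\cost(T)=t\lambda$ says that $\sum_if_i=t(\lambda-C(T))$. Together these give $t\sum_ih_i(o_j)=tf_j+\sum_if_i$. Putting $B_{ji}=D_{ji}-1\ge0$, we obtain
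\[
e^\eps f_j=\sum_{i\ne j}\big(t\,h_i(o_j)-f_i\big)\ \ge\ \sum_{i\ne j}B_{ji}f_i .
\]
Divide by $f_j$, sum over $j$, and apply AM--GM to each pair $\{i,j\}$:
\[
ke^\eps\ \ge\ 2\sum_{i<j}\sqrt{B_{ji}B_{ij}} .
\]
The terms with $j=i+1$ vanish. For $j\ge i+2$,
\[
B_{ji}B_{ij}=\frac{o_j-o_{i+1}}{o_{i+1}-o_i}\cdot\frac{o_{j-1}-o_i}{o_j-o_{j-1}}=X_{i,j-1}.
\]
So Lemma~\ref{lem:cross} with $n=k-1$ gives \eqref{eq:fine}.

Suppose that $k\ge N_\eps+2$. Then $n-1\ge N_\eps$, so $e^\eps\le1/(1-\cos\frac{\pi}{n-1})$. Combined with \eqref{eq:fine}, this gives
\[
\frac{\sin^2\frac{\pi}{2(n-1)}}{\sin^2\frac{\pi}{2n}}\le\frac{n+1}{n}.
\]
But $\sin^2(s)/s$ increases on $(0,\pi/4]$, because $\tan s<2s$ there. The left side is therefore at least $n/(n-1)>(n+1)/n$, a contradiction.
\end{proof}

\subsection{Lower Bound on the Number of Bins}

Let $\theta=\arccos(1-e^{-\eps})\in(0,\pi/2)$ and $k=N_\eps\ge3$, so that $(k-1)\theta<\pi$. The labels are
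\[
o_i=\tan\varphi_i,\qquad \varphi_i=\Big(i-\frac{k+1}{2}\Big)\theta\in\Big(-\frac\pi2,\frac\pi2\Big),\qquad i=1,\dots,k .
\]

\paragraph{Stage I: Choosing weights.}
Define $D_{ji}$ by \eqref{eq:D}. For $\kappa\ge1$, let $B^\kappa$ be the matrix with zero diagonal and off-diagonal entries $\kappa D_{ji}-1$. The identity $\tan\alpha-\tan\beta=\sin(\alpha-\beta)/(\cos\alpha\cos\beta)$ gives, for $i\ne j$,
\[
B^1_{ji}\,\frac{\cos\varphi_j}{\cos\varphi_i}=\frac{\sin((|i-j|-1)\theta)}{\sin\theta}.
\]
Sum over $i\neq j$, using $\sum_{d=0}^{r}\sin d\theta=\big(\cos\frac\theta2-\cos((r+\frac12)\theta)\big)/(2\sin\frac\theta2)$ with $r=j-2$ and $r=k-j-1$. The result is
\[
\frac{\cos\frac\theta2-\cos\frac{(k-2)\theta}{2}\cos\varphi_j}{\sin\frac\theta2\,\sin\theta}
\ <\ \frac{1}{1-\cos\theta}=e^\eps .
\]
So $B^1$ is similar to a nonnegative matrix with row sums below $e^\eps$, and its spectral radius is below $e^\eps$.

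The spectral radius of $B^\kappa$ is continuous in $\kappa$ and tends to infinity, so it equals $e^\eps$ for some $\kappa>1$. All off-diagonal entries of this $B^\kappa$ are positive. By the Perron--Frobenius theorem, there are $g_1,\dots,g_k>0$ with
\begin{equation}\label{eq:perron}
\sum_{i\ne j}(\kappa D_{ji}-1)g_i=e^\eps g_j\qquad\text{for all }j .
\end{equation}

\paragraph{Stage II: The instance.}
Let $b_i=1/(o_{i+1}-o_i)$ for $1\le i<k$, and $b_0=b_k=0$. Give the label $o_i$ probability $p_i=\kappa g_i(b_{i-1}+b_i)/t$, scaling $g$ so that these sum to one.

Put $\tau(o_i)=b_i/(b_{i-1}+b_i)\in[0,1]$. This equals $1$ for $i=1$, $0$ for $i=k$, and $(1-o_i\tan\theta)/2$ otherwise. So $\tau$ extends to a continuous non-increasing function from $\R$ to $[0,1]$. Define
\[
\ell(o,y)=\tau(y)\,(o-y)_++(1-\tau(y))\,(y-o)_+ .
\]
This loss is continuous, convex in $o$, and satisfies (ii). It satisfies (iv) because $\tau$ is non-increasing. By construction,
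\begin{equation}\label{eq:inst}
t\,p_i\,\ell(o_j,o_i)=\kappa D_{ji}g_i\ \ge\ \kappa g_i\qquad\text{for }i\ne j .
\end{equation}

\paragraph{Stage III: All $k$ outputs are needed.}
Let $\lambda_0=\sum_ig_i/t$. By \eqref{eq:perron} and \eqref{eq:inst}, $c(o_j)=g_j+\lambda_0$. For a nonempty set $T$ of labels, \eqref{eq:inst} therefore gives
\[
(|T|+t)(R(T)-\lambda_0)=\sum_{o_j\in T}g_j+tC(T)-\sum_ig_i\ \ge\ (\kappa-1)\sum_{o_i\notin T}g_i .
\]
Both sides vanish for the set of all labels. Hence $\OPT\le\lambda_0$, while $R(T)>\lambda_0$ for every proper subset.

Now let $\M$ be $\eps$-DP with fewer than $k$ possible outputs. Clip them to $[o_1,o_k]$, which does not increase the loss. The rounding in part (a) and Lemma~\ref{lem:prune} give a set $T$ with $|T|<k$ and $R(T)\le\Loss(\M;P)$. With the bins held fixed, the loss is affine in each output between consecutive labels. So each output can be moved to a label without increasing the loss. Applying Lemma~\ref{lem:prune} again leaves a proper subset of the labels. Thus $\Loss(\M;P)>\lambda_0\ge\OPT$, which proves (c). \qed

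\section{Proof of Theorem~\ref{thm:balanced}}\label{app:balanced}

Call a $0/1$ matrix \emph{balanced} if it has no square submatrix of odd order with exactly two ones in each row and column. Such a submatrix splits into cycles, one of which has odd order. So $\Fam$ is balanced exactly when its incidence matrix is. We use the following theorem of \citet{Berge} and \citet{FHO}: if $W$ is balanced, then all vertices of $\{v\ge0:Wv\ge\mathbf 1\}$ are $0/1$ vectors.

\paragraph{Sufficiency.}
Let $\Fam$ be balanced and fix an $\Fam$-instance. An optimal mechanism exists by compactness. Take $x$ and $z_y$ for it from Lemma~\ref{lem:decomp}. Consider nonnegative variables $v_o$ and $\xi_A$, where $A$ ranges over the sublevel sets other than $\emptyset$ and $\Out$, subject to
\[
\sum_{o\in\Out}v_o\ge1,\qquad \xi_A+\sum_{o\in A}v_o\ge1 .
\]
The constraint matrix is balanced. Indeed, a forbidden submatrix cannot use a column $\xi_A$, which contains a single one. It then cannot use the first row, which would contain at least three ones. So it would be a submatrix of the incidence matrix of $\Fam$.

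The point $v_o=x(\{o\})$, $\xi_A=(1-x(A))_+$ is feasible, so it dominates a convex combination of $0/1$ vertices. Draw a vertex from this combination and let $T=\{o:v_o=1\}$. Then $T$ is nonempty, $\Pr[o\in T]\le x(\{o\})$, and $\Pr[T\cap A=\emptyset]\le(1-x(A))_+$ for every sublevel set $A$. Since $f\ge0$, Lemma~\ref{lem:hit} and \eqref{eq:frac} give $\E\,\cost(T)\le t\lambda$. By \eqref{eq:cost}, some $T$ has $R(T)=\lambda$.

\paragraph{Necessity.}
Suppose \eqref{eq:cycle} holds for an odd $n\ge3$. Take $\Out=\{o_1,\dots,o_n\}$, the uniform prior on $\{1,\dots,n\}$, and $\ell(o,i)=\ind[o\notin A_i]$. The mechanism $\M_i(o)=e^{\eps\ind[o\in A_i]}/(n+2t)$ is $\eps$-DP and has loss $1-e^\eps/(n/2+t)$.

Each output lies in exactly two of the $A_i$, so a set $T$ of $k$ outputs satisfies
\[
1-R(T)\le\frac{2k/n+t\min\{1,2k/n\}}{k+t}.
\]
As a function of real $k$, the right side strictly increases up to $k=n/2$ and strictly decreases afterwards. Its maximum is $e^\eps/(n/2+t)$. Since $n$ is odd, no integer attains it, so $R(T)>\Loss(\M;P)$ for every $T$. \qed

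\section{Proofs for Arbitrary Losses}\label{app:ratio}

\subsection{Proof of Theorem~\ref{thm:ratio}}

\paragraph{Upper bound.}
Let $\M$ be $\eps$-DP with finite loss. Take $x,m,z_y$ from Lemma~\ref{lem:decomp} and set $u=1/m$. Fix $k$, and let $T$ consist of $k$ independent draws from $x/m$. For $y\in\Y$ and $s\ge0$, let $A=\{o:\ell(o,y)>s\}$ and $\beta=x(A)/m$. Then
\[
\E\,R(T)=\E_y\int_0^\infty\frac{k\beta+t\beta^k}{k+t}\,ds,
\qquad
\Loss(\M;P)=\E_y\int_0^\infty\M_y(A)\,ds .
\]
Since $z_y\le x$, we have $z_y(A)\ge(1-m(1-\beta))_+$, and hence
\[
\M_y(A)\ge\psi(\beta):=\frac{\beta+t(\beta-1+u)_+}{1+tu}.
\]

We claim that $(k\beta+t\beta^k)/(k+t)\le r_k(u)\psi(\beta)$ on $[0,1]$. For $\beta\le1-u$, this follows from $\beta^{k-1}\le(1-u)^{k-1}$. For $\beta=1$, it says that $r_k(u)\ge1$, which holds by Bernoulli's inequality:
\[
(1+tu)\big(k+t(1-u)^{k-1}\big)\ge k+t\big(ku+(1-u)^{k-1}\big)\ge k+t .
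\]
On $[1-u,1]$ the left side of the claim is convex and the right side is affine, so the endpoints suffice.

Thus $\E\,R(T)\le r_k(u)\Loss(\M;P)$. Apply Lemma~\ref{lem:prune}, then take the infimum over $k$ and over $\M$.

\paragraph{Lower bound.}
Fix a rational $u\in(0,1)$ and an integer $n$ such that $un$ is an integer. Let $\Out=\{1,\dots,n\}$, let the label $y$ be a uniformly random subset of size $un$, and let $\ell(o,y)=\ind[o\notin y]$. The mechanism $\M_y(o)=e^{\eps\ind[o\in y]}/(n(1+tu))$ shows that $\OPT\le(1-u)/(1+tu)$.

A set $T$ of $k$ outputs has
\[
R(T)=\frac{k(1-u)+t\,q_{k,n}}{k+t},\qquad q_{k,n}=\prod_{j=0}^{k-1}\Big(1-\frac{un}{n-j}\Big)_+ .
\]
We have $0\le q_{k,n}\le(1-u)^k$, and $q_{k,n}\to(1-u)^k$ for each $k$ as $n\to\infty$. Since $(1-u)^k\to0$, the convergence is uniform in $k$. Therefore
\[
\min_TR(T)\ge\frac{1-u}{1+tu}\,\inf_kr_k(u)-o(1).
\]
So every valid factor is at least $\inf_kr_k(u)$. The functions $r_k$ have a common Lipschitz constant, so $\inf_kr_k$ is continuous on $[0,1]$. Its supremum over rational $u\in(0,1)$ is thus $\rho(\eps)$.

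\paragraph{Estimates for $\rho$.}
We have $r_k(0)=1$. For $u>0$, let $w=1+tu\le e^\eps$ and $k=1+\lceil(\ln w)/u\rceil$. Then $(1-u)^{k-1}\le1/w$, so
\[
r_k(u)\le\frac{wk+t}{k+t}\le1+uk\le3+\ln w\le\eps+3 .
\]

For the asymptotic lower bound, fix $\eta\in(0,1)$ and take $u=1/\eps$ and $k_0=(1-\eta)\eps^2$, with $\eps\to\infty$. If $k\ge k_0$, then $r_k(u)\ge tuk_0/(k_0+t)=(1-\eta-o(1))\eps$. If $k<k_0$, then $r_k(u)\ge t^2u(1-u)^{k_0}/(k_0+t)=e^{(\eta-o(1))\eps}$. Hence $\rho(\eps)/\eps\to1$.

If $\eps\le\ln2$, then $t\le1$ and $r_2(u)=(1+tu)(2+t-tu)/(2+t)$ is non-decreasing on $[0,1]$. So $\rho(\eps)\le r_2(1)=2e^\eps/(e^\eps+1)$. Equality holds because $k=2$ minimizes $r_k(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:metric}}

The facility location LP, with opening costs $f(o)\ge0$ and client weights $w_y\ge0$, minimizes
\[
\sum_of(o)x_o+\sum_{y,o}w_y\,\ell(o,y)z_{yo}
\quad\text{subject to}\quad\sum_oz_{yo}=1,\quad0\le z_{yo}\le x_o .
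\]
It has an integral solution of value at most $\alpha$ times its optimum. Here $\alpha=1+2/e$ if $\ell$ is a metric \citep{CS}, and $\alpha=2.05$ if $\ell$ is a squared metric, by the LP rounding in \citet{FMMP}. Weighted clients reduce to unweighted ones by scaling, duplication and continuity.

Take $w_y=tP(\{y\})$. Applied to an optimal mechanism, \eqref{eq:frac} gives a feasible solution of value $t\lambda$. So some set $T$ has $\cost(T)\le\alpha t\lambda$. By \eqref{eq:cost},
\[
R(T)\le\lambda+\frac{(\alpha-1)t\lambda}{|T|+t}\le\alpha\lambda . \qquad\qed
\]

\end{document}
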